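# Nonparametric Estimation in a Stochastic Volatility Model with Nearly Perfect Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the accuracy of estimating the autoregression function of a hidden log-volatility depends on the correlation between return and volatility shocks, up to and including perfect correlation. We treat the lagged Gaussian model with known shock covariance, for contracting functions of Hölder smoothness $s\ge2$ that satisfy a stability condition. Let $\tau$ be the standard deviation of the part of the volatility shock that is independent of the return shock. Up to arbitrarily small powers of the sample size $T$, the local minimax rate is the largest of $\tau^s$, $(\tau^{2-\kappa}/T)^{s/(2s+1)}$ and $T^{-s/(\kappa s+1)}$. Here $\kappa\in(0,2]$ is a moment exponent of the volatility filter. The rate is attained by an iterated kernel estimate. If $\kappa<2$ and $\tau$ is small enough, the returns yield a faster rate than direct observation of the volatility path would.

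## 1 Introduction

The price of an option depends on how the volatility of the underlying asset evolves, and on the correlation $\rho$ between its shocks and those of the price. This correlation is the leverage. For $|\rho|=1$ a single source of randomness drives both, as in the complete-market models of Hobson and Rogers (1998).

Franke, Härdle and Kreiss (1998) let the log-volatility follow a nonlinear autoregression with unknown function $m$. Adapting the deconvolution estimate of Fan and Truong (1993), they obtained the rate $(\log T)^{-2}$ for twice differentiable $m$. Their result holds for every $\rho$, because they discard the signs of the returns and the leverage term then cancels by symmetry. Comte, Lacour and Rozenholc (2010) developed adaptive deconvolution estimates for independent shocks.

We ask what is lost in this cancellation. *How strong must the leverage be before the logarithmic rate gives way, and what takes its place?*

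We answer this for known shock covariance, contracting $m$ of smoothness $s\ge2$, and under the stability condition (A2) below. All rates are determined up to arbitrarily small powers of $T$. The rate $T^{-s/(2s+1)}$ that belongs to observed volatility (cf. Hoffmann (1999)) is reached when $1-\rho^2$ falls to the order $T^{-2/(2s+1)}$. If a certain exponent $\kappa$ is below 2, the rate keeps improving beyond this point and passes through two further regimes.

The first threshold resembles that of Fan (1992) for deconvolution with vanishing measurement error. In our model, however, the measurement error does not shrink. For $|\rho|=1$ the model is a nonparametric relative of the EGARCH model of Nelson (1991). Wintenberger (2013) proved root-$T$ normality in EGARCH under a second moment condition, whose analogue here forces $\kappa=2$. For nonparametric GARCH models, Bühlmann and McNeil (2002) proposed to alternate between filtering and smoothing, an idea that we borrow. Rates for such models were obtained by Meister and Kreiss (2016) and by Deng, Shen and Chan (2026). The latter reach the regression rate when the filter is a uniform contraction. Our filter has an unbounded derivative, and we exploit the rare stretches on which it expands. The exponent $\kappa$ is of the kind introduced by Kesten (1973). Similar exponents govern the shadowing of chaotic orbits, see Sauer, Grebogi and Yorke (1997). We know of no earlier result on the rate for $m$ as $|\rho|\to1$.

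## 2 The model and its stability exponent

Let $W_t,Z_t$ be independent standard normal variables, with density $\varphi$. We observe the returns $R_1,\dots,R_T$ of the stationary lagged model

$$R_t=e^{\xi_{t-1}}W_t,\qquad \xi_t=m(\xi_{t-1})+aW_t+\tau Z_t. \tag{2.1}$$

If the volatility shock has variance $\sigma_\eta^2$, then $a=\rho\sigma_\eta$ and $\tau=\sigma_\eta\sqrt{1-\rho^2}$. Both are known. We keep $a\neq0$ fixed and let $\tau\in[0,1]$ depend on $T$ in an arbitrary way. Changing the sign of the returns if necessary, we take $a>0$.

With $\mu_\varepsilon=E\log|W_1|$ we have $X_t:=\log|R_t|-\mu_\varepsilon=\xi_{t-1}+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. and centered, with exponential tails. Given $\xi_{t-1}=x$, the return has density $k(x,r)=e^{-x}\varphi(re^{-x})$, and

$$\xi_t=F^m_{R_t}(\xi_{t-1})+\tau Z_t,\qquad F^m_r(x)=m(x)+are^{-x}. \tag{2.2}$$

Fix $s\ge2$, $0<\lambda<1$ and $L>0$. Let $\mathcal M$ be the class of functions with

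$$|m(0)|\le L,\qquad \sup|m'|\le\lambda,\qquad \|m'\|_{s-1}\le L, \tag{A1}$$

where $\|\cdot\|_{s-1}$ is the Hölder norm of order $s-1$ on $\mathbb R$ (the Lipschitz norm for $s=2$). We call $m$ *inner* if all three inequalities are strict. Neighbourhoods refer to locally uniform convergence, for which $\mathcal M$ is compact. On a compact interval $K$ the usual interpolation inequality gives

$$\sup_K|m'-g'|\le C\big(\sup_K|m-g|\big)^{1-1/s},\qquad m,g\in\mathcal M. \tag{2.3}$$

Two chains driven by the same shocks approach each other at the rate $\lambda^n$, and each step adds a normal variable of variance at least $a^2$. Hence the stationary law $\pi_m$ has a bounded density and sub-Gaussian tails, and in total variation

$$\|\mathcal L(\xi_n\mid\xi_0=x)-\pi_m\|\le C\lambda^n(1+|x|),\qquad \|\pi_m-\pi_g\|\le C\sup|m-g|. \tag{2.4}$$

All of this is uniform in $m,g\in\mathcal M$ and $\tau$.

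An error in the state is propagated by (2.2) with the factor

$$A_t=(F^m_{R_t})'(\xi_{t-1})=m'(\xi_{t-1})-aW_t .$$

For the stationary chain with $\tau=0$ put

$$\Lambda_m(q)=\lim_{n\to\infty}\frac1n\log E|A_1\cdots A_n|^q,\qquad q\ge0. \tag{2.5}$$

The limit exists by Lemma 3.1, and it is convex in $q$ with $\Lambda_m(0)=0$. Our stability condition is

$$\Lambda_m(q)<0\quad\text{for some }q>0. \tag{A2}$$

We then define

$$\kappa=\kappa(m)=\sup\{q\in(0,2]:\Lambda_m(q)<0\}.$$

By convexity $\Lambda_m<0$ on $(0,\kappa)$. If $\kappa<2$, then $\Lambda_m>0$ on $(\kappa,\infty)$.

**Remark.** If $\lambda^2+a^2\le1$, Jensen's inequality shows that (A2) holds with $\kappa=2$ on all of $\mathcal M$. For linear $m$ with slope $\phi$ we have $\Lambda_m(q)=\log E|\phi-aW_1|^q$. Then (A2) means $E\log|\phi-aW_1|<0$, and $\kappa<2$ means $\phi^2+a^2>1$. For $\phi=0$, the exponent $\kappa$ falls from 2 towards 0 as $a$ grows from 1 to $e^{-\mu_\varepsilon}\approx1.887$.

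## 3 Iterated kernel estimates for the autoregression function

We fix $m_0\in\mathcal M$ satisfying (A2) and write $\kappa=\kappa(m_0)$ and $V(x)=e^{|x|}$. The first lemma shows that products of the $A_t$ usually decay, and bounds from below the chance that they grow.

**Lemma 3.1:** *The limit (2.5) exists for every $m\in\mathcal M$. Moreover:*

*(i) Let $0<q<\kappa$. There are $\epsilon_1>0$, $\theta<1$, $C$ and a neighbourhood of $m_0$ with the following property. If $\tau\le\epsilon_1$ and each step of the chain uses some function from this neighbourhood, then*

$$E\Big[V(\xi_n)\prod_{t=1}^n(1+\epsilon_1)\big\{|A_t|+\epsilon_1(1+|W_t|)\big\}^q\,\Big|\,\xi_0=x\Big]\le C\theta^nV(x). \tag{3.1}$$

*(ii) Let $\kappa<2$ and $p>\kappa$. There are $C_1$ and a neighbourhood of $m_0$ such that the following holds for $m$ in it, $\tau=0$, $|\xi_0|\le1$ and $N>1$. With probability at least $N^{-p}/C_1$ there is a time $t\le C_1(1+\log N)$ with $|A_1\cdots A_t|\ge N$ and*

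$$|\xi_j|\le C_1,\qquad |A_j|\ge 1/C_1,\qquad 1/C_1\le|A_1\cdots A_j|\le C_1N\qquad(j\le t).$$

We call the path up to the first such time an *ascent to level $N$*.

Our estimate repeatedly halves the error of a pilot function $g$. Suppose that $|m-g|\le\delta$ on $K=[-M,M]$, and that we want to estimate $(m-g)(y)$. We look for stretches of data on which the filter based on $g$ passes close to $y$, forgets its earlier errors, and then magnifies the error made at $y$.

Let $\gamma,c_0>0$ be small. Apply Lemma 3.1 with $q=\kappa/2$ and $p=\kappa+\gamma$, and put

$$\ell=\log(1/\delta),\qquad u=\max(\delta,\tau),\qquad h=c_0\delta^{1/s},\qquad N=\begin{cases}\delta^{2\gamma}/u,&\kappa<2,\\ 1,&\kappa=2,\end{cases}$$

$$n_0=\Big\lceil\frac{3\gamma\ell}{\log(2/(1+\lambda))}\Big\rceil,\qquad n_1=\Big\lceil\frac{q\ell}{\log(1/\theta)}\Big\rceil,\qquad b_*=\frac{L+2}{1-\lambda},\qquad b_j=\lambda^j\ell^{2/3}+b_* .$$

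Number a block of returns from $1-n_0$ onwards, and compute the *skeleton*

$$x_{-n_0}=0,\qquad x_t=F^g_{R_t}(x_{t-1}).$$

In this construction $A_t$ denotes the derivative along the skeleton, so that $A_t=g(x_{t-1})+g'(x_{t-1})-x_t$. Put $t_0=n_1+2$ and $\Pi_t=A_{t_0+1}\cdots A_t$, with $\Pi_{t_0}=1$. The observable event $\mathcal E_y$ requires the following.

**(a)** *Small returns.* For $0\le j<n_0$ we have $a|R_{j+1-n_0}|\le\frac{1-\lambda}2e^{-b_j}$.

**(b)** *Contraction.* For $0\le j<t\le n_1$ we have $|x_t|\le M-1$ and $\prod_{i=j+1}^t(|A_i|+\epsilon_1)\le\delta^{-\gamma}\theta^{(t-j)/q}$.

**(c)** *A visit to $y$.* We have $|x_{t_0-1}-y|\le h$ and $|A_{t_0}|\le\delta^{2\gamma}$.

**(d)** *Magnification, only if $\kappa<2$.* The next $\lceil\sqrt\ell\,\rceil$ steps have $|x_t|\le22$ and $|A_t|\ge21$. One further step has $|x_t|\le1$ and $|A_t|\ge1/2$. Then the skeleton makes an ascent to level $N$.

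Let $t_1$ be the stopping time at which this pattern is complete. Then $t_1=O(\ell)$ and $|\Pi_{t_1}|\ge N$.

The pilot filter starts from the point mass $\nu_0'$ at $x_0$. Recursively, $\nu'_t$ is the law of $F^g_{R_t}(U)+\tau Z$. Here $U$ has law proportional to $k(\cdot,R_t)\nu'_{t-1}$, and $Z$ is an independent standard normal variable conditioned on $|Z|\le\ell$. With $\bar x_t$ the mean of $\nu_t'$, the response of the block is

$$Y=\big[X_{t_1+1}-\bar x_{t_1}\big]\big/\Pi_{t_1},$$

where the bracket is clipped to $[-\ell^2,\ell^2]$. Summing over blocks gives an estimate of Nadaraya–Watson type,

$$\hat f(y)=\sum 1_{\mathcal E_y}Y\Big/\sum 1_{\mathcal E_y}. \tag{3.2}$$

**Lemma 3.2:** *There is a constant $C_0$ with the following property. Let $0<\gamma<1/(4s)$. Choose $M$ large enough, then $c_0$ small enough, then $r_0$ small enough, and put $\mathcal U=\{m\in\mathcal M:\sup_K|m-m_0|\le r_0\}$. Suppose that*

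$$m,g\in\mathcal U,\qquad \sup_K|m-g|\le\delta\le r_0,\qquad \tau\le\delta^{1/s+2\gamma},\qquad |y|\le M-2h .$$

*Then, under the stationary model with function $m$,*

*(i)* $\ |E(Y\mid\mathcal E_y)-(m-g)(y)|\le\delta/9$,

*(ii)* $\ N^2P(\mathcal E_y)\ge\delta^{1/s+C_0\gamma}\,u^{\kappa-2}$.

The next lemma supplies the lower bounds. We write $P_m$ for the law of $R_1,\dots,R_T$. Fix $y_0\in\mathbb R$ and a smooth, compactly supported $\chi$ with $\chi(0)=1$.

**Lemma 3.3:** *Let $m_0$ be inner, $0<q<\kappa$ and $f(x)=c\,\delta\chi((x-y_0)/\delta^{1/s})$, with $c>0$ small. For small $\delta$ and $\tau$ and large $T$,*

*(i)* $\ \|P_{m_0}-P_{m_0+f}\|^2\le C\delta^2+CT\delta^{q+1/s}$,

*(ii)* $\ \|P_{m_0}-P_{m_0+f}\|^2\le C\delta^2+CT(\log T)^2\delta^{2+1/s}\tau^{q-2}$, *provided that $\tau\ge T^{-s}$.*

*(iii) Let $m_1$ be inner and infinitely differentiable, and let $\beta>0$. Put $\omega=T^\beta/\tau$ and $f(x)=c\,\omega^{-s}\chi(x-y_0)\cos\omega(x-y_0)$. Then $\|P_{m_1+f}-P_{m_1-f}\|\to0$ uniformly in $0<\tau\le1$.*

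These lemmas lead to our main result. Define

$$\psi_T(\kappa,\tau)=\max\Big\{\tau^s,\ \Big(\frac{\tau^{2-\kappa}}T\Big)^{s/(2s+1)},\ T^{-s/(\kappa s+1)}\Big\}.$$

**Theorem 3.4:** *Let $m_0\in\mathcal M$ satisfy (A2), let $\alpha>0$, and write $\psi_T=\psi_T(\kappa(m_0),\tau)$.*

*(i) For every compact interval $I$ there are a neighbourhood $\mathcal U$ of $m_0$ and estimates $\hat m$ such that*

$$\sup_{0\le\tau\le1}\ \sup_{m\in\mathcal U}P_m\Big(\sup_I|\hat m-m|>T^{\alpha}\psi_T\Big)\longrightarrow0 .$$

*(ii) If $m_0$ is inner, then for every neighbourhood $\mathcal U$ of $m_0$ and every $y_0\in\mathbb R$,*

$$\liminf_{T\to\infty}\ \inf_{0\le\tau\le1}\ \inf_{\hat m}\ \sup_{m\in\mathcal U}P_m\big(|\hat m(y_0)-m(y_0)|>T^{-\alpha}\psi_T\big)\ge\tfrac12 .$$

Neither $m_0$ nor $\kappa$ has to be known.

**Corollary 3.5:** *Let $\mathcal C\subset\mathcal M$ be a compact set on which (A2) holds. For every $\alpha>0$ and every compact interval $I$ there are estimates $\hat m$ with*

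$$\sup_{0\le\tau\le1}\ \sup_{m\in\mathcal C}P_m\Big(\sup_I|\hat m-m|>T^{\alpha}\psi_T(\kappa(m),\tau)\Big)\longrightarrow0 .$$

*In particular, if $\lambda^2+a^2\le1$, the minimax rate over all of $\mathcal M$ is $\max\{\tau^s,T^{-s/(2s+1)}\}$, up to arbitrarily small powers of $T$.*

For $\tau=T^{-b}$ the three regimes are as follows.

| range of $b$ | exponent of $1/T$ in $\psi_T$ |
|---|---|
| $0\le b\le \frac1{2s-1+\kappa}$ | $sb$ |
| $\frac1{2s-1+\kappa}\le b\le\frac s{\kappa s+1}$ | $\frac{s(1+(2-\kappa)b)}{2s+1}$ |
| $b\ge\frac s{\kappa s+1}$, or $\tau=0$ | $\frac s{\kappa s+1}$ |

For example, $s=2$ and $\kappa=1$ give the exponent $\min\{2b,\ 2(1+b)/5,\ 2/3\}$.

**Remark.** If $\kappa<2$ and $b>1/(2s+1)$, the exponent exceeds $s/(2s+1)$. The returns then give a faster rate than the path $\xi_0,\dots,\xi_T$ alone. There is no contradiction, since the returns cannot be generated from that path without knowing $m$.

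Some cases remain outside our results. For fixed $\tau>0$ the theorem says only that no polynomial rate is possible. We do not treat functions that violate (A2), an unknown shock covariance, or the contemporaneous model. The estimate (3.2) is designed to attain the exponent, and we make no claim about its behaviour in moderate samples.

## Proofs.

**Proof of Lemma 3.1:** Fix $m\in\mathcal M$ and $q>0$. On functions with norm $\|\psi\|=\sup|\psi|/V$ consider the operator $G$ with kernel

$$G(x,y)=|m(x)+m'(x)-y|^q\,a^{-1}\varphi\big((y-m(x))/a\big).$$

For $\tau=0$ we have $G^n\psi(x)=E[|A_1\cdots A_n|^q\psi(\xi_n)\mid\xi_0=x]$. Also $c\le G1\le C$ and $GV\le Ce^{\lambda|x|}$. Put $v_n=G^n1$ and $\beta_n=\|v_n\|$. Then

$$c\beta_n\le\beta_{n+1}\le C\beta_n,\qquad v_{n+1}(x)\le C\beta_ne^{\lambda|x|}.$$

So $v_{n+1}(z_n)\ge c\beta_n$ at some point $z_n$ that is bounded uniformly in $n$. In the integral $v_{n+1}(z_n)=\int G(z_n,y)v_n(y)\,dy$, the range $|y|>C_2$ contributes at most half of this lower bound if $C_2$ is large. The kernel is bounded, so $\int_{-C_2}^{C_2}v_n\ge c\beta_n$.

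For $|x|\le1$, the function $G(x,\cdot)$ is bounded away from zero on $[-C_2,C_2]$ outside an arbitrarily short interval. Since $v_n\le e^{C_2}\beta_n$ on that interval, we obtain $v_{n+1}\ge c\beta_n$ on $[-1,1]$. Thus $E|A_1\cdots A_n|^q=\int v_n\,d\pi_m$ is of exact order $\beta_n$.

For every $\epsilon>0$ we have $GV\le\epsilon V+C_\epsilon$. For small $\epsilon$, iteration gives

$$G^nV\le\epsilon^nV+C_\epsilon\sum_{j<n}\epsilon^jv_{n-1-j}\le C\beta_nV .$$

Hence $\|G^n\|$ is also of exact order $\beta_n$. So the limit (2.5) exists and is the logarithm of the spectral radius of $G$.

(i) Take $m=m_0$ and choose $j_0$ with $\|G^{j_0}\|\le1/4$. Let $\tilde G$ be the one-step operator belonging to the left side of (3.1), for a function $g\in\mathcal M$. Let $(g,\tau,\epsilon_1)\to(m_0,0,0)$. By (2.3), the kernel of $\tilde G$ converges to that of $G$ in $L^1(V(y)dy)$, uniformly for bounded $x$. Moreover $\tilde GV\le Ce^{\lambda|x|}$ throughout. Therefore $\|\tilde G-G\|\to0$. Close to the limit, every product of $j_0$ such operators has norm at most $1/2$, which proves (3.1).

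(ii) Take $m=m_0$ and the exponent $p$, so that $\beta_n\to\infty$. For $|x|\le1$ and large $C_3$,

$$G^n1_{[-C_3,C_3]}(x)\ge v_n(x)-e^{-C_3}G^nV(x)\ge c\beta_n .$$

Since $G1_{[-1,1]}\ge c$ on $[-C_3,C_3]$, there is $j_0$ with $G^{j_0}1_{[-1,1]}\ge6$ on $[-1,1]$. By the norm continuity just shown, this holds with 5 in place of 6 for all $m$ near $m_0$.

Call a segment of $j_0$ steps *good* if it ends in $[-1,1]$ and all its steps have $|W_t|\le C_4$ and $|A_t|\ge1/C_4$. The last two conditions fail with probability $O(1/C_4)$. For large $C_4$, the Cauchy–Schwarz inequality therefore gives

$$E\big[|A_1\cdots A_{j_0}|^p;\ \text{good}\mid\xi_0=x\big]\ge4,\qquad |x|\le1 .$$

Put $S_i=|A_1\cdots A_{ij_0}|^p$. Continue as long as all segments are good and $1\le S_i<N^p$. Let $e_i$ be the expectation of $S_i$ on the event that we continue after segment $i$, so that $e_0=1$. Let $p_i^+$ and $p_i^-$ be the probabilities of stopping at a good segment $i$ with $S_i\ge N^p$ and with $S_i<1$, respectively. Then

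$$4e_i\le e_{i+1}+CN^pp_{i+1}^++p^-_{i+1}.$$

Divide by $4^{i+1}$ and sum over $i<i_0$, where $i_0$ is the least integer with $4^{i_0}\ge4N^p$. This yields

$$1\le\tfrac14+CN^p\sum_{i\le i_0}p_i^++\tfrac14 .$$

The paths counted by the $p_i^+$ have all the stated properties. ∎

**Proof of Lemma 3.2:** Put $f=m-g$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $m,g,y,\tau$. Constants may depend on $\gamma$ and $M$ unless we say otherwise. We choose $M$ so large that

$$M\ge23,\qquad M\ge C_1+1,\qquad (1-\lambda)M\ge L+3,$$

$$P\big(a|W_1|\le(1-\lambda)M-L-1\big)^{n_1}\ge\delta^{q\gamma/2}\quad\text{for all }\ell\ge1. \tag{4.1}$$

For large $M$ and small $r_0$, the set $\mathcal U$ lies in the neighbourhoods of Lemma 3.1. Note that $u\le\delta^{1/s+2\gamma}$.

*Truncation.* We condition $\xi_{-n_0}$ on $|\xi_{-n_0}|\le\ell^{2/3}$, and each of the $O(\ell)$ relevant $Z_t$ on $|Z_t|\le\ell$. This changes the law of the block by at most $Ce^{-c\ell^{4/3}}$ in total variation. We have $|Y|\le\ell^2$, and we shall see that $P(\mathcal E_y)$ is at least a power of $\delta$. So $E(Y\mid\mathcal E_y)$ changes by $o(\delta)$, and $P(\mathcal E_y)$ by a factor $1+o(1)$. We work in the truncated model from now on.

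*Comparison of the filters.* Let $\nu_t$ be the conditional law of $\xi_t$ given the returns of the block up to time $t$. It obeys the same recursion as $\nu'_t$, with $m$ in place of $g$. We use three quantities:

- $w_t$, the largest distance from $x_t$ to the support of $\nu_t$ or $\nu'_t$;
- $d_t=\sup|(\nu_t-\nu_t')(\psi)|$, the supremum taken over 1-Lipschitz functions $\psi$;
- $\Delta_t$, the mean of $\nu_t$ minus the mean of $\nu'_t$.

Suppose that $J=[x_{t-1}-w_{t-1},x_{t-1}+w_{t-1}]\subset K$ and $x_t\in K$. Then $|R_t|\le C$, and $\log k(\cdot,R_t)$ is $C$-Lipschitz on $K$. Omit the index $t-1$, and let $\tilde\nu,\tilde\nu'$ be the two laws after reweighting by $k=k(\cdot,R_t)$.

Take a 1-Lipschitz $\psi$, and add a constant to it so that $\tilde\nu'(\psi)=0$. Then $|\psi|\le2w$ on $J$, and

$$(\tilde\nu-\tilde\nu')(\psi)=(\nu-\nu')\big(\psi k/\nu(k)\big).$$

The function $\psi\cdot(k/\nu(k)-1)$ is $Cw$-Lipschitz on $J$. Hence

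$$|(\tilde\nu-\tilde\nu')(\psi)-(\nu-\nu')(\psi)|\le Cwd .$$

On $J$ we also have $|(F^g_{R_t})'-A_t|\le Cw$ and $F^m_{R_t}=F_{R_t}^g+f$. Consequently

$$\begin{aligned}w_t&\le(|A_t|+Cw_{t-1})\,w_{t-1}+2u\ell,\\ d_t&\le(|A_t|+Cw_{t-1})\,d_{t-1}+\delta,\\ \Delta_t&=A_t\Delta_{t-1}+\tilde\nu_{t-1}(f)+O(w_{t-1}d_{t-1}).\end{aligned} \tag{4.2}$$

(i) We follow these quantities through the four parts of $\mathcal E_y$.

In part (a), induction gives $|\xi_{j-n_0}|\le b_j$ and $|x_{j-n_0}|\le b_*\le M-1$. On $[-b_j,b_j]$ the next map $F^m_{R_t}$ is $\frac{1+\lambda}2$-Lipschitz. Therefore

$$|\xi_t-x_t|\le\tfrac{1+\lambda}2|\xi_{t-1}-x_{t-1}|+2u\ell .$$

By the choice of $n_0$ we get $d_0\le w_0\le\delta^{3\gamma}\ell^{2/3}+Cu\ell\le\delta^{2\gamma}$.

In part (b), as long as $Cw_j\le\epsilon_1$ for all earlier $j$, (4.2) gives

$$w_t\le\delta^{-\gamma}(\theta^{t/q}w_0+Cu\ell),\qquad d_t\le\delta^{-\gamma}(\theta^{t/q}d_0+C\delta).$$

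The first bound is at most $2\delta^\gamma$, so the induction continues up to $n_1$.

In part (c) we use $\theta^{n_1/q}\le\delta$ and $|A_{t_0-1}|\le C$ to get

$$w_{t_0-1}\le Cu\ell\delta^{-\gamma}\le h,\qquad d_{t_0-1}\le C\delta^{1-\gamma}.$$

At time $t_0-1$ both filters are thus supported in $[y-2h,y+2h]\subset K$. By (2.3), $f$ differs from $f(y)$ on this interval by at most $Cc_0\delta$. This is at most $\delta/20$ for small $c_0$. Further, $|x_{t_0}|\le L+\lambda M+2\le M-1$ and $|A_{t_0}|+Ch\le2\delta^{2\gamma}$. Since $|\Delta_t|\le d_t$, (4.2) yields

$$w_{t_0}\le3u\ell,\qquad d_{t_0}\le2\delta,\qquad|\Delta_{t_0}-f(y)|\le\delta/20+o(\delta). \tag{4.3}$$

In part (d) we have $|A_t|\ge c$, $|\Pi_t|\le Ne^{C\sqrt\ell}$ and

$$\sum_{t_0<t\le t_1}|\Pi_t|^{-1}\le\sum_{j\ge1}21^{-j}+C\ell\,21^{-\sqrt\ell}=\tfrac1{20}+o(1).$$

As long as $w_j\le\delta^\gamma$, the product of the factors $1+Cw_{j-1}/|A_j|$ is at most 2. Dividing (4.2) by $|\Pi_t|$, we then find

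$$w_t\le8u\ell|\Pi_t|\le8\ell\delta^{2\gamma}e^{C\sqrt\ell}\le\delta^\gamma,\qquad d_t\le5\delta|\Pi_t| .$$

So this induction also continues to the end. The last line of (4.2) now gives

$$\big|\Delta_{t_1}/\Pi_{t_1}-\Delta_{t_0}\big|\le\delta\sum_{t_0<t\le t_1}|\Pi_t|^{-1}+O(\ell\delta^{1+\gamma})\le\delta/20+o(\delta). \tag{4.4}$$

For $\kappa=2$ the left side of (4.4) is zero.

Given the returns up to $t_1$, the mean of $X_{t_1+1}-\bar x_{t_1}$ is $\Delta_{t_1}$. Clipping changes this mean by $o(\delta)$. Now (4.3) and (4.4) prove (i).

(ii) In part (a), step $j$ has conditional probability at least $ce^{-2b_j}$. So (a) has probability at least $\delta^{C\gamma+o(1)}$, where $C$ depends only on $a,\lambda,L$.

Afterwards, along $\mathcal E_y$, the conditional density of $R_t$ is

$$\nu_{t-1}(k(\cdot,r))\ge e^{-Cw_{t-1}}k(x_{t-1},r),$$

and $\sum w_t=o(1)$. Up to a factor $1-o(1)$, we may therefore bound the probability from below as if the skeleton were the Markov chain $x_t=g(x_{t-1})+aW_t$.

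By (4.1), this chain stays in $[-M+1,M-1]$ for $n_1$ steps with probability at least $\delta^{q\gamma/2}$. By (3.1) and Markov's inequality, one of the product conditions in (b) fails with probability at most $C\ell^2\delta^{q\gamma}$. So (b) has probability at least $\frac12\delta^{q\gamma/2}$.

The transition density is bounded below on $K\times K$. Hence (c) has probability at least $ch\delta^{2\gamma}$.

Each initial step of (d) succeeds with probability at least $c$. Indeed, it suffices that $x_t$ has the sign opposite to $g(x_{t-1})+g'(x_{t-1})$, with $|x_t|\in[21,22]$, or $|x_t|\in[\frac12,1]$ in the last of these steps. By Lemma 3.1 (ii), part (d) has probability at least $e^{-C\sqrt\ell}N^{-\kappa-\gamma}$.

Finally, $N^{2-\kappa-\gamma}\ge\delta^{5\gamma}u^{\kappa-2}$. Multiplying the bounds proves (ii), with $C_0$ independent of $\gamma$ and $M$. ∎

**Proof of Lemma 3.3:** For small $c$ and $\delta$, and for large $T$ in (iii), the perturbed functions belong to $\mathcal M$. By (2.4), we may give both chains the same initial law at a cost of $C\sup|f|$ in total variation.

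Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We need a stopped form of the subadditivity of $H^2$, cf. Jayram (2009). Let $P,Q$ be laws of $n$ successive observations. Let $H_i^2$ be the squared distance between the two conditional laws of the $i$-th observation. For every stopping time $\sigma$,

$$H^2(P,Q)\le C\,E_P\sum_{i\le\sigma\wedge n}H_i^2+C\,P(\sigma<n). \tag{4.5}$$

To see this, let $\sigma'$ be the largest $i\le\sigma\wedge n$ with $H_1^2+\dots+H_i^2\le\frac12$, and let $S$ be the sum up to $\sigma'$. Let $\tilde Q$ use the conditional laws of $Q$ up to $\sigma'$ and those of $P$ afterwards. Let $\rho_i$ be the likelihood ratio of $\tilde Q$ to $P$ for the first $i$ observations. Then

$$H^2(P,\tilde Q)=\sum_iE_P\big[\sqrt{\rho_{i-1}}\,H_i^2;\ i\le\sigma'\big]\le\tfrac12(E_PS+E_{\tilde Q}S).$$

Since $S\le\frac12$, we have $E_{\tilde Q}S\le2E_PS+H^2(P,\tilde Q)$. Hence $H^2(P,\tilde Q)\le3E_PS$. Moreover,

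$$H^2(\tilde Q,Q)\le2\tilde Q(\sigma'<n)\le4P(\sigma'<n)+4H^2(P,\tilde Q).$$

Markov's inequality bounds $P(\sigma'<n)$ by the right side of (4.5), and the triangle inequality completes the argument.

(i) Add $\xi_0$ and all $Z_t$ to the data. The states $\xi_t$ under $m_0$ and $\zeta_t$ under $m_0+f$ are then functions of the data. Put $D_t=\zeta_t-\xi_t$, and let $\sigma$ be the first time at which $|D_t|$ exceeds a small constant. For $t\le\sigma$, under $m_0$,

$$D_t=f(\xi_{t-1})+\big(A_t+f'(\xi_{t-1})\big)D_{t-1}+O\big((1+|W_t|)D_{t-1}^2\big).$$

Since $\sup|f'|\to0$ as $\delta\to0$, it follows that

$$|D_t|^q\le(1+\epsilon_1)\{|A_t|+\epsilon_1(1+|W_t|)\}^q|D_{t-1}|^q+C|f(\xi_{t-1})|^q. \tag{4.6}$$

Iterate (4.6), and use (3.1) and the bounded density of $\xi_t$. This gives

$$E[|D_t|^q;\ t\le\sigma]\le C\delta^{q+1/s}.$$

The next return is $\mathcal N(0,e^{2\xi_t})$ under one law and $\mathcal N(0,e^{2\zeta_t})$ under the other. So $H^2_{t+1}\le C\min(1,D_t^2)\le C|D_t|^q$. Both terms in (4.5) are therefore at most $C\sum_{t<T}E[|D_t|^q;\,t\le\sigma]$, which proves (i).

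(ii) Put $n=\lceil(\log T)^2\rceil$. Fix any sequence of $n-1$ functions from $\{m_0,m_0+f\}$. Let $Q_y$ be the joint law of the $n-1$ returns and the final state, for the chain that starts at $y$ and uses these functions. We claim that

$$H^2(Q_y,Q_{y'})\le CV(y)|y-y'|^q. \tag{4.7}$$

Add all $Z_t$ except the last to the data, and argue as in (i), with $D_0=y'-y$. The last term of (4.6) is now absent, so

$$E[|D_t|^q;\ t\le\sigma]\le C\theta^tV(y)|y-y'|^q .$$

The final state is conditionally normal with variance $\tau^2$. It adds at most $CE[|D_{n-1}/\tau|^q;\,n-1\le\sigma]$ to (4.5). Since $\theta^{n-1}\tau^{-q}\le1$ for large $T$, (4.7) follows.

Next we show that smoothing the starting point makes the distance quadratic in the shift. The argument is in the spirit of Ordentlich and Polyanskiy (2022). Let $\mathsf q_y$ be the density of $Q_y$, and let $\bar Q_v$ have the density $\bar{\mathsf q}_v=\int\mathsf q_{v+\tau z}\varphi(z)\,dz$. Then

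$$\partial_v\bar{\mathsf q}_v=\tau^{-1}\int z\,(\mathsf q_{v+\tau z}-\bar{\mathsf q}_v)\varphi(z)\,dz .$$

Factor the difference into the sum and the difference of the square roots, and apply the Cauchy–Schwarz inequality. With the convexity of $H^2$ and (4.7), we get

$$\int\big(\partial_v\sqrt{\bar{\mathsf q}_v}\big)^2\le\tau^{-2}\iint z^2H^2(Q_{v+\tau z},Q_{v+\tau z'})\varphi(z)\varphi(z')\,dz\,dz'\le CV(v)\tau^{q-2}.$$

Hence, for $|v-v'|\le1$,

$$H^2(\bar Q_v,\bar Q_{v'})\le CV(v)(v-v')^2\tau^{q-2}. \tag{4.8}$$

For $0\le i\le n$, let $P^{(i)}$ be the law of the returns when $m_0+f$ is used at the steps $t\equiv1,\dots,i\pmod n$ and $m_0$ at all other steps. To compare $P^{(i-1)}$ with $P^{(i)}$, reveal $\xi_{t-1}$ for all $t\equiv i$. This cuts the data into $O(T/n)$ blocks, the last of which we complete to full length.

Given $\xi_{t-1}=x$, the return $R_t$ has the same law in both models. Given also $R_t$, the rest of the block has law $\bar Q_v$ in one model and $\bar Q_{v+f(x)}$ in the other, where $v=m_0(x)+aW_t$. The state $\xi_{t-1}$ has a bounded density. So (4.5) and (4.8) give

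$$H^2(P^{(i-1)},P^{(i)})\le C(T/n)\,\delta^{2+1/s}\tau^{q-2}.$$

The triangle inequality over $i=1,\dots,n$ proves (ii).

(iii) We replace $m_1+f$ by $m_1-f$ one step at a time. Consider the step from $\xi_t$ to $\xi_{t+1}$. Given $\xi_{t-1}$ and the returns up to time $t$, the state $\xi_t$ is $\mathcal N(v,\tau^2)$ for some $v$. With $\varphi_\tau$ the $\mathcal N(0,\tau^2)$ density, the two conditional densities of $(R_{t+1},\xi_{t+1})$ are

$$\Gamma_\pm(r,y)=\int\varphi_\tau(x-v)\,k(x,r)\,\varphi_\tau\big(y-F^{m_1}_r(x)\mp f(x)\big)\,dx .$$

All later steps apply the same Markov kernel in both models.

Expand the last factor in powers of $f(x)$ up to order $n-1$, for a fixed integer $n$. The remainder contributes at most $C_n(\omega^{-s}/\tau)^n\le C_nT^{-n\beta}$ in $L^1$. Only odd powers $j$ survive in $\Gamma_+-\Gamma_-$. For odd $j$, the function $\cos^j\omega(x-y_0)$ is a combination of exponentials with frequencies of modulus at least $\omega$. The corresponding amplitude is a constant multiple of

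$$\omega^{-sj}\chi(x-y_0)^j\,\varphi_\tau(x-v)\,k(x,r)\,\varphi_\tau^{(j)}\big(y-F_r^{m_1}(x)\big).$$

On the support of $\chi(\cdot-y_0)$, all derivatives of $F_r^{m_1}$ are $O(1+|r|)$. There the derivatives of $k$ are bounded by a polynomial in $|r|$ times $k$. So the $n$-th derivative of the amplitude in $x$ has $L^1(dx\,dr\,dy)$ norm at most $C_n\tau^{-n}$.

Integrating by parts $n$ times, we obtain

$$\|\Gamma_+-\Gamma_-\|_1\le C_n(\omega\tau)^{-n}+C_nT^{-n\beta}=2C_nT^{-n\beta}$$

uniformly in $v$. Summing over the $T$ steps and taking $n>1/\beta$ proves (iii). ∎

**Proof of Theorem 3.4:** (i) Choose $\gamma<1/(4s)$ so small that $2\gamma s^2\le\alpha$ and $2C_0\gamma s^2\le\alpha$. Take $K\supset I$ and $\mathcal U$ from Lemma 3.2.

Split the sample into blocks of length $\lceil(\log T)^2\rceil$, separated by gaps of the same length. By (2.4), the joint law of the blocks is within $o(1)$ in total variation of that of independent blocks, so we treat them as independent.

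Start with $g=m_0$ and $\delta=r_0$. As long as $\delta\ge T^\alpha\psi_T$, carry out the following step.

1. Compute (3.2) from a fresh set of $B\asymp T/(\log T)^3$ blocks. Do so at $O(1/h)$ points of $[-M+2h,M-2h]$, chosen so that every point of $K$ is within $2h$ of one of them.
2. From a fixed countable dense subset of $\mathcal U$, take the first $g^+$ with $|g^+-g-\hat f|<\delta/6$ at all these points. If there is none, put $g^+=g$.
3. Replace $(g,\delta)$ by $(g^+,\delta/2)$.

The final $g$ is our estimate $\hat m$. Since $\psi_T\ge T^{-s}$, there are $O(\log T)$ steps, and every pattern fits into a block.

Suppose that $\sup_K|m-g|\le\delta$ at the start of a step. From $\delta\ge T^\alpha\psi_T\ge T^{-s}$ we get

$$\tau\le T^{-\alpha/s}\delta^{1/s}\le\delta^{1/s+2\gamma},$$

$$T\delta^{2+1/s}u^{\kappa-2}=T\min\big(\delta^{\kappa+1/s},\ \delta^{2+1/s}\tau^{\kappa-2}\big)\ge T^{\alpha/s}.$$

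So Lemma 3.2 applies, and

$$BP(\mathcal E_y)N^2\delta^2\ge cT^{\alpha/(2s)}/(\log T)^3 .$$

As $N\delta\le1$, the same lower bound holds for $BP(\mathcal E_y)$. Hence at least $BP(\mathcal E_y)/2$ blocks fall into $\mathcal E_y$, except with probability $\exp(-T^c)$. Their responses are conditionally i.i.d. and bounded by $\ell^2/N$. By Hoeffding's inequality and Lemma 3.2 (i),

$$|\hat f(y)-(m-g)(y)|<\delta/9+\delta/18=\delta/6$$

at all grid points, except with probability $C\exp(-T^c)$.

On this event $m$ itself satisfies the inequalities in item 2. So a function $g^+$ is found, and $|g^+-m|\le\delta/3$ on the grid. Put $\delta'=\sup_K|g^+-m|$. By (2.3),

$$\delta'\le\delta/3+Cc_0\,\delta^{1/s}\delta'^{\,1-1/s}.$$

For small $c_0$ this forces $\delta'\le\delta/2$. A union bound over the steps proves (i).

(ii) It suffices to find two functions in $\mathcal U$ that differ by at least $cT^{-\alpha/2}\psi_T$ at $y_0$ and whose laws have total variation distance $o(1)$.

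If $\psi_T=\tau^s$, smooth $m_0$ by a fixed narrow mollifier. This gives an inner, infinitely differentiable $m_1$ in the interior of $\mathcal U$. Apply Lemma 3.3 (iii) with $\beta=\alpha/(2s)$.

Otherwise $\tau\le T^{-1/(2s+1)}$. Put $\delta=T^{-\alpha/2}\psi_T$ and take $q$ close to $\kappa$. If $\psi_T=T^{-s/(\kappa s+1)}$, the bound in Lemma 3.3 (i) tends to zero. In the remaining case the middle term of $\psi_T$ exceeds the last, which implies $\tau\ge T^{-s}$. Then

$$T\delta^{2+1/s}\tau^{q-2}\le T^{-\alpha}\tau^{q-\kappa}\le T^{-\alpha+s(\kappa-q)},$$

and the bound in Lemma 3.3 (ii) tends to zero. ∎

**Proof of Corollary 3.5:** We first need a uniformly consistent estimate. Let $\phi_\varepsilon$ be the characteristic function of $\varepsilon_1$. As computed by Franke, Härdle and Kreiss (1998), it is a nonvanishing factor times $\Gamma((1+iw)/2)$, so it has no zeros. Their symmetry argument gives

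$$Ee^{iwX_1}=\phi_\varepsilon(w)\int e^{iwx}\,\pi_m(dx),\qquad E\,X_2e^{iwX_1}=\phi_\varepsilon(w)\int e^{iwx}m(x)\,\pi_m(dx).$$

Since $\pi_m$ has a positive density, the law of $(R_1,R_2)$ determines $m$.

Coupling by the same shocks shows that this law is weakly continuous on the compact set $\mathcal M\times[0,1]$. By (2.4), the empirical law of the pairs $(R_t,R_{t+1})$ converges to it in probability in the bounded Lipschitz metric, uniformly in $(m,\tau)$. A minimum distance estimate $\tilde m\in\mathcal C$ is therefore uniformly consistent.

For each $m_0\in\mathcal C$ take a neighbourhood as in Theorem 3.4 (i), with $\alpha/2$ in place of $\alpha$. By Lemma 3.1 (i) we may shrink it so that $\kappa(m)\ge\kappa(m_0)-\epsilon$ on it. The function $\psi_T$ increases in $\kappa$, and for $\tau\le T^{-s}$ it equals its third term. For small $\epsilon$ it follows that

$$\psi_T(\kappa(m_0),\tau)\le T^{\alpha/2}\psi_T(\kappa(m),\tau)$$

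on this neighbourhood, for all $\tau$.

Cover $\mathcal C$ by finitely many open sets, each with closure in the interior of one such neighbourhood. Select a set that contains $\tilde m$, and use the corresponding estimate from Theorem 3.4. With probability tending to one, the selected neighbourhood contains $m$. A union bound over the finitely many estimates proves the first claim. The second follows from the Remark in Section 2 and Theorem 3.4 (ii). ∎

## References

[1] Bühlmann, P. and McNeil, A.J. (2002). An algorithm for nonparametric GARCH modelling. *Comput. Statist. Data Anal.* **40**, 665-683.

[2] Comte, F., Lacour, C. and Rozenholc, Y. (2010). Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* **154**, 59-73.

[3] Deng, R., Shen, G. and Chan, N.H. (2026). Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

[4] Fan, J. (1992). Deconvolution with supersmooth distributions. *Canad. J. Statist.* **20**, 155-169.

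[5] Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**, 1900-1925.

[6] Franke, J., Härdle, W. and Kreiss, J.-P. (1998). Nonparametric estimation in a stochastic volatility model. Preprint.

[7] Hobson, D.G. and Rogers, L.C.G. (1998). Complete models with stochastic volatility. *Mathematical Finance* **8**, 27-48.

[8] Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. *Statist. Probab. Lett.* **44**, 29-45.

[9] Jayram, T.S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. Lecture Notes in Computer Science **5687**, 562-573.

[10] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207-248.

[11] Meister, A. and Kreiss, J.-P. (2016). Statistical inference for nonparametric GARCH models. *Stochastic Process. Appl.* **126**, 3009-3040.

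[12] Nelson, D.B. (1991). Conditional heteroskedasticity in asset returns: A new approach. *Econometrica* **59**, 347-370.

[13] Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inform. Theory* **68**, 1480-1481.

[14] Sauer, T., Grebogi, C. and Yorke, J.A. (1997). How long do numerical chaotic solutions remain valid? *Phys. Rev. Lett.* **79**, 59-62.

[15] Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scand. J. Statist.* **40**, 846-867.
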